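# Exponentially long regularization paths in image restoration with a fixed blur

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how many affine pieces the solution of the LASSO deblurring problem can have, as a function of the regularization parameter, when the blur is fixed and only the observation varies. We treat uniform motion blur and binomial (discrete Gaussian) blur of length $k$ on a line of $N$ pixels, with the full convolution observed. For both blurs the worst case is polynomial in $N$ if $k\le2$ and exponential if $k\ge3$. A nonnegativity constraint leaves at most $N+1$ pieces for motion blur, whereas the binomial case stays exponential. For motion blur with $k\ge4$, there can be $2^{c\sqrt{N/\log N}}$ pieces even when the observations are signed integers bounded independently of $N$. As an application, for $k\ge3$ the improvement in signal to noise ratio can have exponentially many local maxima.

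2020 *Mathematics Subject Classification.* 90C31, 90C25, 65K05, 94A08.

*Key words and phrases.* LASSO, regularization path, motion blur, binomial blur, image restoration.

## 1. INTRODUCTION

A degraded image is commonly modelled by

$$h=Ax^\dagger+b,\tag{1.1}$$

where $x^\dagger$ is the original image, $A$ is the blur and $b$ is the noise. The LASSO of Tibshirani [12] restores it by

$$x(\mu)=\arg\min_x\ \tfrac12\|Ax-h\|_2^2+\mu\|x\|_1,\qquad \mu>0.\tag{1.2}$$

We write $x^+(\mu)$ for the minimizer under the additional constraint $x\ge0$.

Padcharoen and Kitkuan [11] solved (1.2) by an inertial Ishikawa method. They tested it on a motion blur and a Gaussian blur, at the single value $\mu=10^{-4}$, and scored the results by the improvement in signal to noise ratio (ISNR). Choosing $\mu$ by this score raises a question about the model itself. *For one fixed blur, how complicated can the dependence of the restored image on $\mu$ be, and do the two kinds of blur differ?*

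Osborne, Presnell and Turlach [10] and Efron et al. [4] showed that the path $\mu\mapsto x(\mu)$ is piecewise affine, and computed it one piece at a time. The path is short under the positive cone condition of [4], and under the sparsity and incoherence conditions of Donoho and Tsaig [2].

Mairal and Yu [8] proved that the worst case over all designs with $N$ columns is $(3^N+1)/2$ pieces. Their matrix is built for the purpose, each new column being scaled by a sufficiently small factor. Gärtner, Jaggi and Maria [6] obtained an exponential bound for support vector machines. Li and Singer [7] showed that the LASSO path has polynomially many pieces with high probability once all entries of the design are randomly perturbed.

For deconvolution, Duval and Peyré [3] described the support of the solution at low noise, and Felzenszwalb [5] studied exact recovery under a box blur. We know of no published superpolynomial lower bound for a fixed convolution kernel. In that setting no entry of the matrix can be adjusted.

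In this paper we answer the question for the blurs

$$(Ax)_i=\sum_{l=0}^{k-1}\kappa_lx_{i-l},\qquad 0\le i\le N+k-2,\tag{1.3}$$

on the pixels $0,\dots,N-1$, where $\kappa_l=1$ (*motion blur*) or $\kappa_l=\binom{k-1}{l}$ (*binomial blur*). Normalizing the kernel only rescales $x$ and $\mu$. These are idealized forms of the two blurs in [11]; the particular MATLAB masks used there are not covered. For large $N$, the worst-case number of pieces is as follows, with $c=c(k)>0$.

| Path | $k\le2$ | Motion, $k\ge3$ | Binomial, $k\ge3$ |
|---|---|---|---|
| $x(\mu)$ | $\le(N+1)^6$ | $\ge2^{\lfloor(N-1)/(2k)\rfloor}$ | $\ge2^{cN}$ |
| $x^+(\mu)$ | $\le N+1$ | $\le N+1$ | $\ge2^{cN}$ |

We also show that long paths do not require data of high precision. For motion blur with $k\ge4$, bounded signed integer data already give superpolynomially many pieces.

The idea of doubling the number of pieces with each new complementary variable is that of Murty [9] and of [6, 8]. Our task is to realize it inside a prescribed matrix. There the influence of one pixel on a distant one is very small, while $\mu$ acts on every pixel directly, so this direct action has to be cancelled.

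## 2. PRELIMINARIES

Vectors are extended by zero to $\mathbb Z$. We write $\delta_i$ for a unit vector, $1_S$ for an indicator vector, and $C$ for constants depending only on $k$. The matrix $A$ is injective, so $Q=A^{\mathsf T}A$ and its principal submatrices $Q_S$ are positive definite.

The solution of (1.2) is characterized by

$$A^{\mathsf T}h-Qx(\mu)\in\mu\,\partial\|\cdot\|_1(x(\mu)).\tag{2.4}$$

Both paths are continuous and piecewise affine [4, 8, 10]. A *piece* is a maximal interval on which the path is affine. Let $\Pi(h)$ and $\Pi_+(h)$ be the numbers of pieces of $x(\cdot)$ and $x^+(\cdot)$. They do not change when $h$ is multiplied by a positive number.

On an interval with constant sign vector $s$ and support $S$, either path satisfies

$$x_S(\mu)=Q_S^{-1}\big((A^{\mathsf T}h)_S-\mu s_S\big).\tag{2.5}$$

Conversely, the sign vector is constant in the interior of a piece. Indeed, an affine coordinate of $x(\mu)$ cannot cross zero, because the left side of (2.4) is continuous. For $x^+(\mu)$ the constraint prevents it.

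**Definition 2.1.** Let $E=F\cup D$ be a disjoint union of sets of pixels, let $s\in\{0,\pm1\}^N$ have support $E$, and let $e\in\mathbb R^N$. A pair $(v,t)\in\mathbb R^N\times\mathbb R$ is *admissible for* $J\subset D$ if $v$ is supported on $E$ and $w=Qv+ts-e$ satisfies

(i) $w=0$ on $F\cup J$;

(ii) $s_dv_d>0$ for $d\in J$;

(iii) $v_d=0<s_dw_d$ for $d\in D\setminus J$.

**Lemma 2.1.** *Let $A$ be any injective matrix and $|D|=m$. Suppose that every $J\subset D$ has an admissible pair, and that $V$ bounds $\|e\|_\infty$ and the values $\|v\|_\infty,|t|$ of these pairs. Let $x^0$ be the indicator of $\{i\in F:s_i=1\}$. Choose $R>(\|Q\|_{\infty\to\infty}+3)V$ and $b_0$ with*

$$A^{\mathsf T}b_0=RQ(s1_F)+Rs+e.\tag{2.6}$$

*Then, for $H\ge0$ and $h=HAx^0+b_0$, each of the pairs satisfies*

$$x(R+t)=Hx^0+Rs1_F+v,\tag{2.7}$$

*and $\Pi(h)\ge2^m$. If $s\ge0$, then also $\Pi_+(h)\ge2^m$. In particular, these bounds hold for $Ax^0+b$ with $b=b_0/H$ arbitrarily small.*

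*Proof.* Let $x$ be the right side of (2.7) and $\mu=R+t$. Then $x$ has sign $s$ on $F\cup J$ and vanishes elsewhere. Moreover,

$$A^{\mathsf T}h-Qx=\mu s-w,\qquad\|w\|_\infty<\mu.$$

Hence (2.4) holds, with strict inequality at every zero coordinate. By continuity the sign vector is constant near $\mu$, so different sets $J$ give different pieces. If $s\ge0$, the two paths coincide near these parameters. □

For motion blur, $Q_{il}=(k-|i-l|)_+$, and we use this formula on all of $\mathbb Z$. Put $v^\sharp_i=2v_i-v_{i-1}-v_{i+1}$.

**Lemma 2.2.** *For motion blur the following statements hold.*

(i) *If $v$ is finitely supported, then $(Qv)^\sharp_i=(Qv^\sharp)_i=2v_i-v_{i-k}-v_{i+k}$.*

(ii) *If $k\ge2$ and $v\in\mathbb R^N$ is supported on $S$, then $\|v\|_\infty\le N\|(Qv)_S\|_1$.*

*Proof.* Part (i) follows by taking the second difference of $(k-|i|)_+$. For (ii), put $y=Av$. Then $v_i=\sum_{l\ge0}(y_{i-lk}-y_{i-lk-1})$, where each of $y_0,\dots,y_{N-1}$ occurs at most once. Thus

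$$\|v\|_\infty^2\le N\|y\|_2^2=N\langle v,Qv\rangle\le N\|v\|_\infty\|(Qv)_S\|_1.\qquad\square$$

**Definition 2.2.** Let $q\in\{1,2\}$ and $k\ge q+2$. Starting at $0$, cut the pixels into blocks of length $2k$ with signs $+,-,+,\dots$. A *chain with $m$ stages* is a set $E\subset[0,p_{m+1}]$, together with starting points of blocks $0=p_1<\dots<p_{m+1}\le N-1$, such that

(i) $p_{m+1}\in E$;

(ii) in each block before $p_{m+1}$, the offsets of the pixels of $E$ lie in $[0,k+q]$ and include $0$ and $k+q$;

(iii) for $j\le m$, the block starting at $p_j$, called a *switch block*, meets $E$ exactly in

$$p_j,\qquad d_j=p_j+q,\qquad g_j=p_j+q+1,\qquad o_j=p_j+k+q.$$

We put $D=\{d_1,\dots,d_m\}$, $F=E\setminus D$ and $P_j=E\cap[o_j,p_{j+1})$. The vector $s$ equals the block sign on $E$, and $\sigma_j=s_{d_j}$.

Say that two distinct pixels *interact* if their entry in the motion blur matrix $Q$ is nonzero. Within $E$, the pixel $d_j$ interacts only with $p_j$ and $g_j$. The pixel $g_j$ interacts only with $p_j,d_j,o_j$, and $Q_{g_jo_j}=1$. The only pixels of $E\setminus P_j$ that interact with $P_j$ are $g_j$ and $p_{j+1}$.

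**Lemma 2.3.** *Consider motion blur and a chain with $m$ stages. Suppose that for each $j$ there is a vector $\psi$, supported on $\{g_j\}\cup P_j\cup\{p_{j+1}\}$, such that*

$$\psi_{p_{j+1}}=1,\qquad Q\psi=0\ \text{ on }P_j\cup\{p_{j+1}\},\qquad\|\psi\|_\infty\le CN.\tag{2.8}$$

*There are constants $C_1,C_2$, depending only on $k$, with the following property. If $\varphi_1,\dots,\varphi_m>0$ satisfy $\varphi_j\ge C_1N^2\varphi_{j+1}$ for $j<m$, and $e=-\sum_j\sigma_j\varphi_j\delta_{o_j}$, then every $J\subset D$ has an admissible pair with $\|v\|_\infty,|t|\le C_2\varphi_1$.*

*Proof.* We first cancel the direct action of the parameter. Let $\xi=s/(k-q)$ at the pixels of $E$ with offset $0$ or $k+q$, and let $\xi=0$ elsewhere. For $0\le i\le k+q$ we have

$$(k-i)_++(i-q)_+-(q-i)_+-(i-k)_+=k-q.$$

The four terms are the contributions at offset $i$ of the two such pixels in the block and of the nearest one in each adjacent block. On $E$, the absence of further blocks is felt only at the pixel $0$. Therefore

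$$Q\xi=s+\frac q{k-q}\,\delta_0\ \text{ on }E,\qquad\xi=0\ \text{ on }D.\tag{2.9}$$

Fix $J$. We construct, from right to left, a vector $y$ supported on $E$ such that

$$\begin{cases}Qy=e&\text{on }F\setminus\{0\},\\ \sigma_jy_{d_j}>0=(Qy)_{d_j}&\text{if }d_j\in J,\\ y_{d_j}=0<\sigma_j(Qy)_{d_j}&\text{if }d_j\notin J.\end{cases}\tag{2.10}$$

Start with $y=0$ and $\varphi_{m+1}=0$. Suppose that $y$ is supported on $E\cap[p_{j+1},\infty)$, satisfies (2.10) strictly to the right of $p_{j+1}$, and has $\|y\|_\infty\le C_3\varphi_{j+1}$. The constant $C_3$ is fixed below.

Let $y'$ be supported on $P_j\cup\{p_{j+1}\}$ and solve $Qy'=-Qy$ there. The right side has at most $k$ nonzero entries on this set. By Lemma 2.2(ii) and (2.8), for $C_1$ large,

$$\|y'-y'_{p_{j+1}}\psi\|_\infty\le CC_3N^2\varphi_{j+1}\le\varphi_j/3.$$

Add $y'-y'_{p_{j+1}}\psi-\sigma_j\varphi_j\delta_{g_j}$ to $y$. This vector is supported on $\{g_j\}\cup P_j$, so the earlier conditions are preserved. Now $Qy=e$ on $P_j\cup\{p_{j+1}\}$, and

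$$\tfrac23\varphi_j\le-\sigma_jy_{g_j}\le\tfrac43\varphi_j,\qquad|y_{o_j}|\le\tfrac13\varphi_j.$$

Hence $\Delta:=-(2k-q-1)y_{g_j}-(k-q)y_{o_j}$ satisfies $\sigma_j\Delta>0$.

The entries at $p_j$ and $d_j$ affect none of the conditions obtained so far. Whatever their values,

$$(k-q-1)(Qy)_{d_j}-(k-q)(Qy)_{g_j}=\Delta-q\,y_{d_j}.\tag{2.11}$$

Set $y_{d_j}=\Delta/q$ if $d_j\in J$, and $y_{d_j}=0$ otherwise. Since $Q_{p_jg_j}=k-q-1\ge1$, we can then choose $y_{p_j}$ so that $(Qy)_{g_j}=0$. By (2.11), condition (2.10) holds at $d_j$ in both cases. All new entries are bounded by $\varphi_j$ times a number depending only on $k$, which we take as $C_3$. This completes the induction.

Finally, put $t=(k-q)(Qy)_0/q$ and $v=y-t\xi$. By (2.9) and (2.10), this pair is admissible for $J$ and has the stated size. □

## 3. MAIN RESULTS

For $k\le2$ the two blurs coincide, and the path is short.

**Theorem 3.1.** *If $k\le2$, then $\Pi(h)\le(N+1)^6$ for every $h$.*

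*Proof.* For $k=1$ the solution is given by soft thresholding. Let $k=2$, and let $\mu_0$ separate two pieces. Their sign vectors differ, so some coordinate $x_j$ vanishes at $\mu_0$ and is nonzero inside one of them. On that piece let $I$ be the maximal interval of the support containing $j$, and put $\ell=|I|$.

Since $Q$ is tridiagonal, (2.5) gives $x_j(\mu)=\alpha-\mu\beta$. Here $\alpha$ depends only on $(h,I,j)$, and $\beta=(Q_I^{-1}s_I)_j\ne0$. The entries of $(\ell+1)Q_I^{-1}$ are the integers

$$(-1)^{i+l}\min(i,l)\big(\ell+1-\max(i,l)\big),\qquad1\le i,l\le\ell.$$

Thus $(\ell+1)\beta$ is a nonzero integer of modulus at most $(N+1)^3/8$. There are $\binom{N+2}3$ pairs $(I,j)$, so $\mu_0=\alpha/\beta$ has at most $(N+1)^6/24$ possible values. □

**Theorem 3.2.** *Let $A$ be the motion blur of length $k\ge3$, let $N>2k$, and put $m=\lfloor(N-1)/(2k)\rfloor$. There are $x^\dagger\in\{0,1\}^N$ and arbitrarily small $b$ such that*

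$$\Pi(Ax^\dagger+b)\ge2^m.$$

*Moreover, $2^m$ of the pieces use only the columns of one submatrix $A_E$ whose singular values lie in $[1/3,\sqrt{3k}]$.*

*Proof.* Take $q=1$ and $p_j=2k(j-1)$. Then $P_j=\{o_j\}$, and

$$\psi=(k^2-1)\delta_{g_j}-k\delta_{o_j}+\delta_{p_{j+1}}$$

satisfies (2.8). The first assertion follows from Lemmas 2.3 and 2.1.

The row sums of $Q_E$ are at most $3k$, which gives the upper bound on the singular values. If $v$ is supported on $E$, $y=Av$ and $p=p_j$, then

$$v_p=y_p-y_{p+2-k},\qquad v_{d_j}=y_{p+1}-y_p+y_{p+2-k},$$
$$v_{g_j}=y_{p+2}-y_{p+1},\qquad v_{o_j}=y_{p+k+2}.$$

The first formula also holds for $j=m+1$. This left inverse has absolute row and column sums at most $3$, so $\|v\|_2\le3\|Av\|_2$. □

With $k=3$ and the design $A_E$, we obtain exponentially long LASSO paths for $0$–$1$ matrices with three ones per column and condition number at most $9$.

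The numbers $\varphi_j$ in this proof have widely different sizes. We next let the blur itself produce them from integer data.

**Theorem 3.3.** *Let $A$ be the motion blur of length $k\ge4$. There are $B,c>0$, depending only on $k$, such that for every sufficiently large $N$ some integer vector $h$ with $\|h\|_\infty\le B$ satisfies*

$$\Pi(h)\ge2^{c\sqrt{N/\log N}}.$$

*Proof.* Take $q=2$, $n_0=\lceil\log_2N\rceil$ and $\ell_j=2n_0j+1$. Stage $j$ consists of

- a switch block;
- then $\ell_j$ *line blocks*, with offsets $\{0,1,3,k,k+1,k+2\}$;
- then a *closing block*, with offsets $\{0,1,k,k+1,k+2\}$.

The first $m$ stages occupy at most $10kn_0m^2$ pixels. We may therefore take $m=\lfloor\sqrt{(N-1)/(10kn_0)}\rfloor$.

*Step 1. The equations on one stage.* Fix $j$ and write $\ell=\ell_j$. Let *cell $n$* consist of the pixels $p_j+(n+1)k+r$, $0\le r<k$. Put $r_n=2$ for even $n$ and $r_n=3$ for odd $n$. The positions $r$ belonging to $E$ are as follows.

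| Cell | $0$ | $1\le n\le2\ell$ | $2\ell+1$ | $2\ell+2$ |
|---|---|---|---|---|
| Positions | $2$ (the pixel $o_j$) | $0,1,r_n$ | $0,1$ | $0,1,2$ |

Cell $2\ell+3$ starts at $p_{j+1}$. Define $\Omega(0)=X_n(0)=0$ and, for $1\le r<k$,

$$\Omega(r)=k-r,\qquad X_n(r)=\big(\min(r,r_n)-1\big)\big(k-\max(r,r_n)\big).$$

Given finitely supported sequences $(\alpha_n)$ and $(\beta_n)$, let $\Lambda=\alpha_n\Omega+\beta_nX_n$ on cell $n$. The term with $\Omega$ contributes to $\Lambda^\sharp$ only at the positions $0,1,k$, and the term with $X_n$ only at $1,r_n,k$. Here position $k$ means position $0$ of the next cell.

By Lemma 2.2(i), the sequence $(\alpha_n)$ contributes $(2\alpha_n-\alpha_{n-1}-\alpha_{n+1})\Omega$ to $Q\Lambda^\sharp$ on cell $n$. The sequence $(\beta_n)$ contributes zero at the positions $0$ and $1$, and at position $r_n$ it contributes

$$(k-3)(\lambda_n\beta_n-\beta_{n-1}-\beta_{n+1}),\qquad\lambda_n=\begin{cases}4,&n\text{ odd},\\2(k-2)/(k-3),&n\text{ even}.\end{cases}\tag{3.12}$$

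*Step 2. Condition (2.8).* Take $\alpha_n=n-2\ell-3$ for $0\le n\le2\ell+2$, and $\beta_0=k\alpha_0/(k-2)$. Let $\beta_1,\dots,\beta_{2\ell}$ make (3.12) vanish for $1\le n\le2\ell$, all other coefficients being zero. Since $\lambda_n>2$, this system is solvable and $|\beta_n|\le|\beta_0|$.

Then $Q\Lambda^\sharp=0$ on $P_j\cup\{p_{j+1}\}$, and $\Lambda^\sharp_{p_{j+1}}=1$. At position $1$ of cell $0$, the value of $\Lambda^\sharp$ is $k\alpha_0-(k-2)\beta_0=0$. Thus its only nonzero entry outside $P_j\cup\{p_{j+1}\}$ is at $p_j+k$.

Delete this entry. Among the required equations this disturbs only the one at $o_j$, which we restore by an entry at $g_j$. The resulting vector has entries at most $C\ell$ in modulus, so it satisfies (2.8).

*Step 3. Small numbers from integers.* Let $z_0=0$, $z_1=1$ and $z_{n+1}=\lambda_nz_n-z_{n-1}$. This sequence increases, and $z_{n+2}\ge3z_n$ for odd $n$. Put $\varphi_j=1/z_{2\ell_j+1}$. For large $N$,

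$$\varphi_j/\varphi_{j+1}\ge9^{n_0}\ge N^3\ge C_1N^2.$$

So Lemma 2.3 gives admissible pairs with $\|v\|_\infty,|t|\le C_2$.

Now apply Step 1 with all $\alpha_n=0$, with $\beta_n=\varphi_jz_n/(k-3)$ for $1\le n\le2\ell$, and with $\beta_n=0$ otherwise. The vector $\eta^j=\Lambda^\sharp$ is supported on $P_j$, and $\|\eta^j\|_\infty\le C$. If $a_j$ is the pixel at position $2$ of cell $2\ell$, then (3.12) gives

$$Q\eta^j=\delta_{a_j}-\varphi_j\delta_{o_j}\quad\text{on }E.\tag{3.13}$$

Since $a_j+k\notin E$, the pairs $(v-\sum_j\sigma_j\eta^j,\,t)$ are admissible when $e$ is replaced by

$$e'=-\sum_j\sigma_j(\delta_{a_j}-\delta_{a_j+k})=A^{\mathsf T}h',\qquad h'=-\sum_j\sigma_j(\delta_{a_j+k-1}-\delta_{a_j+k}).$$

These pairs and $e'$ are bounded by $C$. Lemma 2.1 therefore applies with an integer $R$ depending only on $k$.

*Step 4. The observation.* Each $\ell_j$ is odd, so successive blocks of the same type have opposite signs and cancel in the sums $U_i=\sum_{l\ge0}s_{i-lk}$. At most one block of each of the three types and one incomplete block remain. Hence $|U_i|\le8$.

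Define $h''_{i+k-1}=U_i-U_{i-1}$ for $0\le i<N$, with the other entries zero. Then $(A^{\mathsf T}h'')_i=U_i-U_{i-k}=s_i$. Consequently the integer vector

$$h=RA(s1_F)+Rh''+h'$$

solves (2.6) with $e'$ in place of $e$, and $\|h\|_\infty\le R(k+16)+1$. Lemma 2.1 with $H=0$ gives $\Pi(h)\ge2^m$. □

Both constructions use negative pixels. The next theorem shows that motion blur requires them. Its key inequality, $Q_S^{-1}1\ge0$, is known for convex decreasing kernels from Alfonsi, Schied and Slynko [1]; we include a short proof.

**Theorem 3.4.** *For motion blur of any length and every $h$, each coordinate of $x^+(\mu)$ is nonincreasing in $\mu$, and $\Pi_+(h)\le N+1$. If $h=Ax^\dagger$ with $x^\dagger\ge0$, then $x(\mu)=x^+(\mu)$ for all $\mu>0$.*

*Proof.* Given $S$, let $\xi$ minimize $\frac12\langle\xi,Q\xi\rangle-\sum_i\xi_i$ over the nonnegative vectors supported on $S$. Then $Q\xi\ge1$ on $S$, with equality on $\operatorname{supp}\xi$. Outside $\operatorname{supp}\xi$, Lemma 2.2(i) gives $(Q\xi)^\sharp\le0$. If the maximum of $Q\xi$ over $\mathbb Z$ exceeded $1$, its leftmost maximum point would contradict this. Hence $Q\xi=1$ on $S$, that is, $Q_S^{-1}1\ge0$.

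By (2.5), the coordinates of $x^+$ are nonincreasing. The supports are therefore nested, and there are at most $N+1$ pieces.

If $h=Ax^\dagger$ with $x^\dagger\ge0$, then $x^+(\mu)\le x^+(0+)=x^\dagger$. Thus $A^{\mathsf T}h-Qx^+(\mu)=Q(x^\dagger-x^+(\mu))\ge0$. By optimality this vector is at most $\mu$, with equality on the support of $x^+(\mu)$. So (2.4) holds. □

For binomial blur, nonnegativity does not help.

**Theorem 3.5.** *Let $A$ be the binomial blur of length $k\ge3$. There is $c=c(k)>0$ such that, for every sufficiently large $N$, there are $x^\dagger\in\{0,1\}^N$ and arbitrarily small $b$ with*

$$\Pi(Ax^\dagger+b)\ge2^{cN}\qquad\text{and}\qquad\Pi_+(Ax^\dagger+b)\ge2^{cN}.$$

*Proof.* Let $F$ be the set of even pixels, and let $D$ consist of $d_j=2Lj+1$, $1\le j\le m$. Put $s=1_{F\cup D}$. The even integer $L\ge k$ and the number $m$ will be chosen at the end, with $d_m+k<N$. Constants in $O(\cdot)$ depend only on $k$.

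Let $y^i$ be supported on $F\cup\{d_i\}$, with $y^i_{d_i}=1$ and $Qy^i=0$ on $F$. Let $\xi$ be supported on $F$, with $Q\xi=1$ on $F$. Put

$$S_{ji}=(Qy^i)_{d_j},\qquad f_j=1-(Q\xi)_{d_j}.$$

The matrix $(S_{ji})$ is a Schur complement, so it is symmetric. If $e$ is supported on $D$ and $v=\sum_iv_{d_i}y^i-t\xi$, then the vector $w$ of Definition 2.1 vanishes on $F$, and

$$w_{d_j}=\sum_iS_{ji}v_{d_i}+tf_j-e_{d_j}.\tag{3.14}$$

*Step 1. The whole line.* Put $n=k-1$ and $\nu=\lfloor n/2\rfloor\ge1$. The symbol of $Q$ is $\widehat Q(z)=(2+z+z^{-1})^n$. Its restriction to the even pixels has the symbol $G$ given by

$$G(z^2)=\tfrac12\big(\widehat Q(z)+\widehat Q(-z)\big).$$

This Laurent polynomial has degree $\nu$ and is positive on the unit circle. For $z=\mathrm i\tan\alpha$ with $0<\alpha<\pi/2$, we have $G(z^2)=0$ exactly when $\exp(4n\mathrm i\alpha)=(-1)^{n+1}$. Therefore, with $G_*>0$,

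$$G(-u)=G_*\prod_{l=1}^\nu(1-\rho_lu)(1-\rho_l/u),\qquad\rho_l=\tan^2\frac{(n+1-2l)\pi}{4n}.$$

Write $\rho=\rho_1<1$. Fix $\tilde\rho\in(0,\rho)$ larger than every $\rho_l$ with $l\ge2$.

Let $\bar y^i$ be the decaying analogue of $y^i$ with $F$ replaced by $2\mathbb Z$. The roots of $G$ are simple, so $\bar y^i_{2r}=O(\rho^{|r-Li|})$. When the pixels are split into even and odd ones, the $2\times2$ symbol of $Q$ has diagonal entries $G(z^2)$ and determinant

$$\widehat Q(z)\widehat Q(-z)=(2-z^2-z^{-2})^n.$$

Taking its Schur complement gives $(Q\bar y^i)_{d_i+2r}=(-1)^rM_r$, where, on $|u|=1$,

$$\sum_rM_ru^r=\frac{(2+u+u^{-1})^n}{G(-u)}=\frac{\sum_rB_ru^r}{1-\rho u}.$$

Expanding the remaining factors of $1/G(-u)$ in geometric series shows that $B_r\ge0$, that $B_0,B_1>0$, and that $B_r=O(\tilde\rho^{\,r})$ for $r\ge0$. Since $M_r=\sum_{l\le r}B_l\rho^{r-l}$, the number $\Gamma=\sum_lB_l\rho^{-l}$ satisfies

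$$M_r=\Gamma\rho^r+O(\tilde\rho^{\,r})\quad(r\ge0),\qquad\Gamma>M_0>0.\tag{3.15}$$

Finally, $\bar\xi=2^{1-2n}1_{2\mathbb Z}$ satisfies $Q\bar\xi=1$ at every pixel, even or odd.

*Step 2. The left boundary.* Let $Y$ be $\bar y^i$ or $\bar\xi$. Define $\chi$, supported on $2\mathbb Z$, by

$$\chi_{2r}=Y_{2r}\quad(r<0),\qquad\chi_{2r}=\sum_{l=1}^\nu c_l(-\rho_l)^r\quad(r\ge-\nu).$$

The overlap $-\nu\le r<0$ is a Vandermonde system, which determines the $c_l$. We have $Q\chi=0$ at the nonnegative even pixels. Hence $Y-\chi$ is the corresponding solution on the half-line. Also,

$$(Q\chi)_{d_j}=\sum_lc_l\omega_l\rho_l^{Lj},\qquad\omega_l=\sum_rQ_{1,2r}(-\rho_l)^r.$$

For $z^2=-\rho_l$ we have $\omega_l=z\widehat Q(z)\ne0$.

If $Y=\bar y^i$, then $c_l=O(\rho^{Li})$. If $Y=\bar\xi$, then $c_1\ne0$. Otherwise the geometric sequences with the $\nu$ distinct ratios $1,-\rho_2,\dots,-\rho_\nu$ would be linearly dependent on $\nu$ consecutive integers.

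*Step 3. The right boundary.* Put $\tau=\rho^{N/2-Lm}$. Cutting off the half-line version of $y^i$ at $N$ leaves an $\ell^2$ error $O(\tau)$ in its equations on $F$. Since $\|Q_F^{-1}\|_2\le1/\min_{|u|=1}G(u)$, the vector $y^i$ differs from its half-line version by $O(\tau)$. The same is then true of $S_{ji}$.

Cutting off the half-line version of $\xi$ leaves a bounded error on the last $\nu$ pixels of $F$. By the symmetry of $Q_F$, its effect on $f_j$ is, up to sign, its inner product with $y^j$. This is again $O(\tau)$.

Write $\varepsilon=\rho^L$ and $\theta=(\tilde\rho/\rho)^L$. The three steps give

$$\begin{aligned}S_{jj}&=M_0+O(\varepsilon^2+\tau),\\S_{ji}&=M_0\varepsilon^{j-i}\big(\gamma_i+O(\theta^{j-i})\big)+O(\tau)\qquad(j>i),\\f_j&=f_*\varepsilon^j\big(1+O(\theta^j)\big)+O(\tau),\end{aligned}\tag{3.16}$$

where $\gamma_i=\Gamma/M_0+O(\varepsilon^2)$, and $f_*\ne0$ depends only on $k$. By (3.15), for large $L$ all the numbers $\gamma_i-1$ lie in a fixed compact subset of $(0,\infty)$.

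*Step 4. Admissible pairs.* Let $K\ge2$, and put

$$v_{d_j}=\varepsilon^jV_j,\qquad w_{d_j}=M_0\varepsilon^jW_j,\qquad e_{d_j}=-M_0\varepsilon^jK^{-j}.$$

Choose $t=M_0T/f_*$ with $T=-\sum_i\gamma_iV_i$. Then (3.14) becomes

$$W_j+(\gamma_j-1)V_j=K^{-j}-\sum_{i>j}\gamma_iV_i+\mathcal E_j,\tag{3.17}$$

where $\mathcal E_j$ is linear in $(V_i)$. By (3.16),

$$|\mathcal E_j|\le C\Big(\theta^j|T|+\sum_{i<j}\theta^{j-i}|V_i|+\varepsilon^2\sum_{i\ge j}|V_i|+\tau\varepsilon^{-m}\sum_i|V_i|\Big).$$

Given $J$, we look for a solution of the form

$$(V_j,W_j)=\begin{cases}\big(U_j/(\gamma_j-1),\,0\big),&d_j\in J,\\(0,\,U_j),&d_j\notin J.\end{cases}$$

Equation (3.17) now reads $U=(K^{-j})_j+\mathcal T_JU$ with $\mathcal T_J$ linear. In the norm $\max_jK^j|U_j|$, provided $K\theta\le1/2$,

$$\|\mathcal T_J\|\le C\big(K^{-1}+K\theta+\varepsilon^2+\rho^{N/2}(K/\varepsilon^2)^m\big).$$

Choose first $K$ and then $L$ large. Then take $m=\lfloor c'N\rfloor$ with $c'>0$ small. For all large $N$ we have $d_m+k<N$, and $\|\mathcal T_J\|\le1/3$ for every $J$.

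The Neumann series gives a solution with $|K^jU_j-1|\le1/2$. Thus all $U_j$ are positive, and $(v,t)$ is admissible for $J$. The vector $e$ does not depend on $J$, so Lemma 2.1 completes the proof with $c=c'/2$. □

## 4. APPLICATION TO IMAGE RESTORATION

For fixed $x^\dagger$ and $h$, the ISNR used in [11] is a constant minus $20\log\|x-x^\dagger\|_2$, where $x$ is the restored image. Its local maxima along the path are therefore the local minima of the restoration error. For motion blur of a nonnegative image without noise, Theorem 3.4 shows that this error is nondecreasing in $\mu$. Arbitrarily small noise can make it oscillate.

**Corollary 4.1.** *For either blur with $k\ge3$ there is $c=c(k)>0$ with the following property. For every sufficiently large $N$ and every $\epsilon>0$, there are $x^\dagger\in[0,1]^N$ with $\|x^\dagger\|_\infty=1$, and $b$ with $\|b\|_2<\epsilon$, such that $\mu\mapsto\|x(\mu)-x^\dagger\|_2$ has at least $2^{cN}$ local minima, separated by strictly larger values.*

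*Proof.* Use the data $h=HAx^0+b_0$ from the proof of Theorem 3.2 or 3.5, and list the $2^m$ parameters in (2.7) in increasing order. Consecutive parameters have different sets $J$. Hence, for some $d\in D$, the coordinate $x_d(\mu)$ changes between zero and nonzero at least $(2^m-1)/m$ times along the list. Its nonzero values all have the sign $s_d$.

Put $x^\dagger=Hx^0+\Theta\delta_d$. Then

$$\|x(\mu)-x^\dagger\|_2^2=\|x(\mu)-Hx^0\|_2^2-2\Theta x_d(\mu)+\Theta^2.$$

By (2.7), these values do not depend on $H$ at the listed parameters. For large $\Theta$, those with $x_d(\mu)\ne0$ lie strictly on one side of all those with $x_d(\mu)=0$.

Each run of low values between two high values yields a local minimum. There are at least $(2^m-1)/(2m)-1$ such runs, and $m$ grows linearly with $N$. Finally, divide $h$, $x^\dagger$ and $\mu$ by a large $H$. The noise becomes $(b_0-\Theta A\delta_d)/H$. □

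**Remark 4.1.** The lower bounds on the number of pieces in Theorems 3.2 and 3.5 also hold for $N\times N$ images under full convolution with the $k\times k$ kernel $\kappa\otimes\kappa$. On one row of pixels the Gram matrix is $\|\kappa\|_2^2Q$. Dividing $v$ by $\|\kappa\|_2^2$ therefore preserves admissibility, and Lemma 2.1 applies.

## 5. CONCLUSION

For motion blur and binomial blur, length three is the exact point at which the worst-case LASSO path changes from polynomial to exponential. From that length on, any method that follows the path piece by piece needs exponentially many steps in the worst case, and the ISNR can have exponentially many local maxima in $\mu$. Nonnegativity separates the two blurs: it makes the path monotone for motion blur and leaves it exponential for binomial blur.

These results do not describe typical photographs. We have not determined the true growth for bounded integer data, and Theorem 3.3 covers neither $k=3$ nor nonnegative observations. Our proofs also rely on the exact cancellations (2.9) and $Q\bar\xi=1$, so they leave open the case of a truncated sampled Gaussian.
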